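# The Optimal Rate of Distributed Learning via Social Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best possible accuracy of social sampling is determined. Each of $n$ agents gathers observations from an unknown discrete distribution and can communicate only by drawing a message from its current estimate. For every $n$, every alphabet, and every ratio $r$ of observations to messages, the exact leading constant of the Kullback–Leibler error is found over all protocols, with no restriction on memory or computation. A projected linear update on the complete graph attains it. For large $n$ the error is about $2\sqrt{nr}$ times that of a centralized estimator. For $r=1$ the optimal error is also determined on every connected graph, up to logarithmic factors. It is governed by a variant of the domination number. The benefit of communication grows without bound along a sequence of networks if and only if they have dominating sets of size $o(n)$.

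## I. Introduction

Members of a social network usually pass on single opinions rather than complete beliefs. Sarwate and Javidi [1] modeled this by *social sampling*: an agent keeps an estimate of a discrete distribution, and its message is one random draw from that estimate. They showed that suitable linear updates drive all estimates to the histogram of the agents' initial opinions. They also asked how the error behaves in divergence, how it depends on the topology, and how the model could serve for inference when agents keep observing while they communicate.

This paper asks how well *any* protocol can do in that last setting. The obstacle is not the size of the messages. On a complete graph, agents who forwarded one raw observation per step would match a centralized estimator. The obstacle is that the estimate also serves as the transmitter. If it depends strongly on an agent's own observations, it inherits their noise. If it depends on them weakly, the other agents learn little from it.

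We solve this tradeoff exactly. Suppose each agent receives $r$ observations per message from a distribution on $M$ symbols. Then the optimal divergence per agent at time $t$ is asymptotically $\frac{M-1}{2t}\,c^*(n,r)$, where

$$c^*(n,r)=\min_{0<a<\sqrt r}\left\{\frac{(1-a)_+^2}{na^2}+\frac{a^2}{r-a^2}\right\}. \tag{1}$$

The lower bound (Theorem 1) holds for the cumulative error of every protocol on every network. The upper bound (Theorem 2) is attained by an explicit update on the complete graph. An isolated agent has constant $1/r$, and a centralized estimator has constant $1/(nr)$.

We then turn to topology, taking $r=1$. On every connected graph the optimal constant is $n^{-1/2}+\tau$ up to logarithmic factors (Theorem 3). Here $n\tau$ is the least cost of a set of agents, where each member costs $1$ and each agent neither in nor adjacent to the set costs the reciprocal of its degree.

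### Related work

Liu, He, and Fang [2] extended the algorithm of [1] to random networks and proved asymptotic normality. JafariNodeh, Ajorlou, and Jadbabaie [3] showed that belief samples suffice to learn one of finitely many hypotheses. Deshpande, Mossel, and Sohn [4] showed that Bayesian agents who exchange posterior samples converge to the pooled posterior. These papers analyze particular update rules. When real-valued estimates can be exchanged, gossip estimators can attain the centralized asymptotic variance [5]. Theorem 1 rules this out for social sampling.

The conflict between using information and revealing it is well known in economics. Vives [6], [7] found slow learning from noisy observations of actions in Gaussian models, both in equilibrium and for a team. Amador and Weill [8] studied a related model with a continuum of agents. For finitely many states, Harel et al. [9] and Huang, Strack, and Tamuz [10] bounded equilibrium error exponents independently of $n$. Brandl [11] extended such bounds to arbitrary strategies, and Liu [12] found exact exponents for symmetric binary signals. Our parameter is continuous, so the error decays as $1/t$ and the question concerns its constant. To our knowledge, this constant was not previously known for any $n\ge2$.

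The proofs build on several existing techniques. We treat the score of a transcript as a conditional expectation of the score of the data, as Barnes, Han, and Özgür do [13]. Lemma 2 adapts the entropy power argument from sequential rate-distortion theory and rate-limited control [14], [15]. Lemma 3 uses the integration by parts behind the van Trees inequality [16]. Lemma 5 follows the reasoning of Rissanen's redundancy bound [17]. The link between distances and reciprocal degrees in Lemma 6 goes back to Erdős, Pach, and Spencer [18].

## II. Model and Algorithms

Let $[n]=\{1,\dots,n\}$, and identify a symbol $x\in[M]$ with the elementary vector $\mathbf e_x$. Put $\nu=M-1\ge1$. We write $\|\cdot\|$ for the Euclidean norm, $D$ for Kullback–Leibler divergence, and $\operatorname{Proj}$ for Euclidean projection onto the probability simplex. Logarithms are natural unless marked. A bar over a vector indexed by agents denotes its average over the agents.

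### A. Problem setup

The agents are the vertices of an undirected graph $\mathcal G$ on $[n]$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. All observations are independent draws from an unknown distribution $\Pi$ on $[M]$. By time $t=1,2,\dots$ each agent has received $N(t)=\lceil rt\rceil$ observations, where $r>0$. Let $F_i(t)$ be the empirical distribution of those received by agent $i$.

At time $t$, agent $i$ forms an estimate $Q_i(t)$ in the simplex and broadcasts a message $Y_i(t)$. A *protocol* is any set of rules satisfying the following condition.

**Condition 1 (Social sampling).** *The estimate $Q_i(t)$ is a measurable function of a shared random seed $U$, the first $N(t)$ observations of agent $i$, and the messages sent before time $t$ by $i$ and its neighbors. The seed is independent of $\Pi$ and the observations. Given $\Pi$, $U$, all observations, and all earlier messages, the messages $Y_1(t),\dots,Y_n(t)$ are independent with laws $Q_1(t),\dots,Q_n(t)$.*

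This is the uncensored message model of [1], with arbitrary updates. To exclude protocols tailored to one value of $\Pi$, we average over a prior. None of the protocols we construct uses the prior.

**Condition 2 (Smooth prior).** *The first $\nu$ coordinates of $\Pi$ have a continuously differentiable density $w$, with compact support in the interior of the simplex and with $\int\|\nabla w\|^2/w<\infty$.*

We write $\mathbb E$ for expectation with $\Pi$ fixed, and $\mathbb E_w$ when we also average over $\Pi$. Define

$$\ell_i(t)=\frac2\nu\,\mathbb E_wD(Q_i(t)\|\Pi),\qquad \ell(t)=\frac1n\sum_i\ell_i(t),\qquad \mathcal L_T=\frac1{\log T}\sum_{t\le T}\ell(t).$$

If $t\ell(t)\to c$, then $\mathcal L_T\to c$. The *optimal constant* of the network is

$$c(\mathcal G)=\inf_{\text{protocols}}\ \liminf_{T\to\infty}\mathcal L_T .$$

Statements about orders of magnitude also hold for the mean squared error used in [1], because

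$$\tfrac12\|Q-\Pi\|^2\le D(Q\|\Pi)\le\|Q-\Pi\|^2/\min_x\Pi_x. \tag{2}$$

### B. A linear update

Differentiation shows that the minimizer in (1) is the unique $a\in(0,\min\{1,\sqrt r\})$ with

$$(1-a)(r-a^2)^2=nra^4. \tag{3}$$

Put $\kappa=a^2/(r-a^2)$ and $b=a(1+\kappa)$. Then $ab=r\kappa$, and (3) reads $r(1-a)=na^2b^2$. We have $b\le1$, since $b>1$ would give $a^2>r(1-a)=na^2b^2>a^2$.

On the complete graph, every agent can compute

$$Z(t+1)=Z(t)+\min\Big\{1,\frac1{at}\Big\}\big(\bar Y(t)-Z(t)\big),\qquad V_i(t+1)=V_i(t)+\frac1t\big(Y_i(t)-V_i(t)\big),$$

starting from uniform distributions. The estimate of agent $i$ is

$$Q_i(t)=\operatorname{Proj}\tilde Q_i(t),\qquad \tilde Q_i(t)=(1-b)Z(t)+bF_i(t)-\kappa\big(V_i(t)-\bar V(t)\big). \tag{4}$$

The common estimate $Z$ averages messages with a decaying step size, as in the second algorithm of [1]. The last term subtracts what the agent has already said, in the spirit of the exchange algorithm of [1].

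### C. Examples

For $r=1$, the number $1/c^*$ is the size of a group that would do equally well by pooling its observations. It is about $1.31$ for $n=2$, about $6.6$ for $n=100$, and about $55$ for $n=10^4$.

In general,

$$\big(1-(r/n)^{1/4}\big)_+^2\,\big(1+2\sqrt{nr}\big)\ \le\ nr\,c^*(n,r)\ \le\ 1+2\sqrt{nr}. \tag{5}$$

Indeed, the minimum of $1/(na^2)+a^2/(r-a^2)$ is $(1+2\sqrt{nr})/(nr)$, and (3) gives $a\le(r/n)^{1/4}$. The middle term of (5) is the ratio of the optimal error to the centralized error. A large network therefore needs on the order of $n$ messages per observation to come within a constant factor of centralized performance.

## III. Analysis

In this section, constants may depend on $n,r,M,w$ and other fixed parameters, but not on time or on $\Pi$ in the support of $w$. Conditional expectations, entropies, and mutual informations are computed with $\Pi$ fixed.

We use two standard inequalities. The variational inequality for divergence states that, for every $g\in\mathbb R^M$,

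$$D(Q\|\Pi)\ge\sum_xQ_xg_x-\log\sum_x\Pi_xe^{g_x}. \tag{6}$$

The entropy power inequality [19] states that $e^{2h(A+B)/m}\ge e^{2h(A)/m}+e^{2h(B)/m}$ for independent random vectors $A,B$ in $\mathbb R^m$ with densities and finite differential entropies. We apply it only to finite Gaussian mixtures.

### A. Decomposition of the error

Fix a protocol. Let $\mathcal H_t$ consist of $U$ and all messages up to time $t$, and let $X$ denote all observations. Define the affine map

$$\phi(Q)=\big((Q_x-\Pi_x)/\sqrt{\Pi_x}\big)_{x\in[M]}.$$

On vectors with coordinate sum one, it takes values in the $\nu$-dimensional space orthogonal to $\sqrt\Pi$. The image of one observation has mean zero and identity covariance on that space. Put $m=n\nu$ and

$$S_i(t)=N(t)\phi(F_i(t)),\qquad S(t)=\sum_iS_i(t),\qquad \Lambda(t)=\mathbb E[S(t)\mid\mathcal H_t],\qquad J(t)=\frac1m\mathbb E_w\|\Lambda(t)\|^2,$$

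with $\Lambda(0)=0$. Thus $J(t)$ is the Fisher information in the messages, measured in observations per agent. Finally, let $R_i(t)=\mathbb E[Q_i(t)\mid\mathcal H_{t-1}]$.

**Lemma 1.** *Given $\mathcal H_{t-1}$, the messages $Y_i(t)$ are independent with laws $R_i(t)$. We have $\ell(t)=\alpha(t)+\beta(t)$, where*

$$\alpha(t)=\frac2m\mathbb E_w\,I\big(X;Y(t)\mid\mathcal H_{t-1}\big),\qquad \beta(t)=\frac2m\sum_i\mathbb E_wD(R_i(t)\|\Pi).$$

*The process $\Lambda$ is an $\mathcal H_t$-martingale, $J$ is nondecreasing, and*

$$J(t)=\frac1m\sum_i\mathbb E_w\big\|\mathbb E[S_i(t)\mid\mathcal H_t]\big\|^2\le N(t). \tag{7}$$

*Proof.* Given $U$, the joint probability of the observations and a fixed transcript is a product of $n$ factors. The $i$th factor involves only the observations of agent $i$, and among the final messages it involves only that of agent $i$. So the agents' observation sequences are independent given $\mathcal H_t$, and the $Y_i(t)$ are independent given $\mathcal H_{t-1}$.

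It follows that $I(X;Y(t)\mid\mathcal H_{t-1})=\sum_i\mathbb ED(Q_i\|R_i)$. The decomposition is then the identity $\mathbb ED(Q_i\|\Pi)=\mathbb ED(Q_i\|R_i)+\mathbb ED(R_i\|\Pi)$.

Observations arriving at time $t$ are independent of $\mathcal H_{t-1}$, so $\Lambda$ is a martingale. For $i\ne j$, conditional independence gives

$$\mathbb E\big\langle\mathbb E[S_i\mid\mathcal H_t],\mathbb E[S_j\mid\mathcal H_t]\big\rangle=\mathbb E\langle S_i,S_j\rangle=0,$$

which proves (7). ∎

For the lower bound we may assume that $\liminf\mathcal L_T$ is finite. Choose a sequence of horizons along which $\mathcal L_T$ tends to this value and

$$\frac1{\log T}\sum_{t\le T}\frac{J(t)}{t^2}\longrightarrow y\in[0,r]. \tag{8}$$

Limits in the next two lemmas are along this sequence. A positive number divided by zero is read as $+\infty$.

### B. The cost of revealing information

A large value of $y$ forces $\alpha$ to be large. Fresh observations keep adding uncertainty to the sums $S_i$, and the messages must keep removing it.

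**Lemma 2.** $\displaystyle\liminf\frac1{\log T}\sum_{t\le T}\alpha(t)\ge\frac y{r-y}.$

*Proof.* Fix $\rho\in(0,1)$ and $\epsilon>0$. Put $t_k=\lceil\rho^{-k}\rceil$, $N_k=N(t_k)$, and $\rho_k=N_k/N_{k+1}$, so that $\rho_k\to\rho$. Consider only $k\ge k_0$, where $k_0$ is large enough that $N_k$ is strictly increasing. Let $B$ be an independent standard Brownian motion in $\mathbb R^m$, and define the smoothed sums

$$W_k=\big(S_1(t_k),\dots,S_n(t_k)\big)+\sqrt\epsilon\,B(N_k)\in\mathbb R^m.$$

Define $u_k$, $\eta_k$, and $z_k$ by

$$\begin{aligned}
\tfrac2m\,h(W_k\mid\mathcal H_{t_k})&=\log\big(2\pi e(1+\epsilon)N_k\big)-u_k,\\
\tfrac2m\,h(W_{k+1}-W_k)&=\log\big(2\pi e(1+\epsilon)(N_{k+1}-N_k)\big)-\eta_k,\\
\mathbb E\big\|\mathbb E[W_k\mid\mathcal H_{t_k}]\big\|^2&=m(1+\epsilon)N_kz_k.
\end{aligned}$$

The Gaussian maximizes entropy for a given second moment, so $e^{-u_k}\le1-z_k$ and $\eta_k\ge0$. The Brownian component gives $u_k,\eta_k\le\log(1+1/\epsilon)$.

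We claim that $\eta_k\to0$. The increment $W_{k+1}-W_k$, divided by $\sqrt{N_{k+1}-N_k}$, has the form $A_k+\sqrt\epsilon\,G$. Here $A_k$ is a normalized i.i.d. sum and $G$ is an independent standard Gaussian. Its divergence from $\mathcal N(0,(1+\epsilon)I)$ is $m\eta_k/2$. By convexity of divergence, this is at most $\mathbb E\|A_k-G'\|^2/(2\epsilon)$ for any coupling of $A_k$ with a standard Gaussian $G'$. The central limit theorem and equality of second moments provide couplings for which this tends to zero. Bounded convergence then gives $\mathbb E_w\eta_k\to0$.

The increment is independent of $(W_k,\mathcal H_{t_k})$. Apply the entropy power inequality for each value of $\mathcal H_{t_k}$, and average using the convexity of $x\mapsto\log(e^x+C)$. This gives

$$\tfrac2m\,h(W_{k+1}\mid\mathcal H_{t_k})\ge\log\big(2\pi e(1+\epsilon)N_{k+1}\big)+\log\big(\rho_ke^{-u_k}+(1-\rho_k)e^{-\eta_k}\big).$$

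Subtracting $\frac2m h(W_{k+1}\mid\mathcal H_{t_{k+1}})$ yields

$$\begin{aligned}
\tfrac2m\,I(W_{k+1};\mathcal H_{t_{k+1}}\mid\mathcal H_{t_k})
&\ge u_{k+1}-u_k-\eta_k+\log\big(\rho_k+(1-\rho_k)e^{u_k}\big)\\
&\ge u_{k+1}-u_k-\eta_k+\log\frac{1-\rho_kz_k}{1-z_k}.
\end{aligned} \tag{9}$$

By data processing and the chain rule, the prior average of the left side is at most $\sum_{t_k<t\le t_{k+1}}\alpha(t)$.

Let $\psi(z)=z/(1-z)$, which is increasing and convex on $[0,1)$. Then

$$\log\frac{1-\rho z}{1-z}=\int_\rho^1\psi(sz)\frac{ds}s\ge\psi(\rho z)\log\frac1\rho .$$

Choose $K$ with $t_K\le T<t_{K+1}$, so that $\log T\sim K\log(1/\rho)$. Let $\hat z$ be the average of $\mathbb E_wz_k$ over $k_0\le k<K$. Sum (9) over these $k$. The terms $u_k$ telescope, and replacing $\rho_k$ by $\rho$ changes the sum by $o(K)$. Jensen's inequality gives

$$\frac1{\log T}\sum_{t\le T}\alpha(t)\ge\psi(\rho\hat z)-o(1).$$

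By (7), $J(t_k)=(1+\epsilon)N_k\mathbb E_wz_k$. Since $J$ is nondecreasing and $J(t)\le N(t)$,

$$\sum_{t\le T}\frac{J(t)}{t^2}\le\sum_{k_0\le k<K}J(t_k)\Big(\frac1{t_{k-1}}-\frac1{t_k}\Big)+O(1)=(1+\epsilon)r\Big(\frac1\rho-1\Big)K\hat z+o(K).$$

Using $1-\rho\le\log(1/\rho)$, we obtain $\hat z\ge\rho y/((1+\epsilon)r)-o(1)$. Letting $\rho\uparrow1$ and $\epsilon\downarrow0$ gives the bound $\psi(y/r)=y/(r-y)$. ∎

### C. The cost of withholding information

A small value of $y$ forces $\beta$ to be large. An accurate estimate must respond to changes in $\Pi$ with slope one. At most $\sqrt y$ of that slope can come from newly revealed information. The rest must come from earlier messages, which are noisy.

**Lemma 3.** $\displaystyle\liminf\frac1{\log T}\sum_{t\le T}\beta(t)\ge\frac{(1-\sqrt y)_+^2}{ny}.$

*Proof.* Fix $t$. Regard the first $\nu$ coordinates of $\mu_i=\mathbb EY_i(t)$ as a function of the first $\nu$ coordinates of $\Pi$. This function is a polynomial, and

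$$\sum_{k\le\nu}\frac{\partial\mu_{i,k}}{\partial\Pi_k}=\mathbb E\langle S(t),\phi(Y_i(t))\rangle. \tag{10}$$

To see this, differentiate the likelihood of the observations. An observation $x$ and a message $x'$ contribute

$$\sum_{k\le\nu}\Big(\frac{\mathbf 1(x=k)}{\Pi_k}-\frac{\mathbf 1(x=M)}{\Pi_M}\Big)\mathbf 1(x'=k)=\frac{\mathbf 1(x=x')}{\Pi_x}-\frac{\mathbf 1(x=M)}{\Pi_M}.$$

The last fraction has mean one, and $\langle\phi(\mathbf e_x),\phi(\mathbf e_{x'})\rangle=\mathbf 1(x=x')/\Pi_x-1$. This proves (10).

Integrating by parts, the prior average of (10) is $\nu-\int\langle\nabla w,\mu_i-\Pi\rangle$. The integral is $O(\sqrt{\ell_i(t)})$ by Cauchy–Schwarz, Condition 2, and (2). Since $Y_i(t)$ is $\mathcal H_t$-measurable, we may replace $S(t)$ by $\Lambda(t)$ in (10). The martingale property now gives

$$A(t)+B(t)=1+O\big(\sqrt{\ell(t)}\big), \tag{11}$$

where

$$\begin{aligned}
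A(t)&=\frac1m\sum_i\mathbb E_w\big\langle\Lambda(t-1),\phi(R_i(t))\big\rangle,\\
B(t)&=\frac1m\mathbb E_w\Big\langle\Lambda(t)-\Lambda(t-1),\ \sum_i\big(\phi(Y_i(t))-\phi(R_i(t))\big)\Big\rangle.
\end{aligned}$$

The error in (11) has no effect on logarithmic averages, because Cauchy–Schwarz gives $\sum_{t\le T}\sqrt{\ell(t)}/t=O(\sqrt{\log T})$.

The vectors $\phi(Y_i)-\phi(R_i)$ are orthogonal in $L^2$ by Lemma 1. Also

$$\mathbb E_w\|\phi(Y_i)\|^2=\mathbb E_w\sum_xQ_{i,x}(1/\Pi_x-1)=\nu+O(\sqrt{\ell_i}).$$

Hence $B(t)^2\le(J(t)-J(t-1))(1+C\sqrt{\ell(t)})$. Summation by parts and (8) give $\sum_{t\le T}(J(t)-J(t-1))/t\le(y+o(1))\log T$. Another use of Cauchy–Schwarz, followed by (11), gives

$$\frac1{\log T}\sum_{t\le T}\frac{A(t)}t\ge1-\sqrt y-o(1). \tag{12}$$

Fix $\lambda\ge0$, and apply (6) to $R_i(t)$ with $g_x=(\lambda/t)\langle\Lambda(t-1),\phi(\mathbf e_x)\rangle$. This vector is bounded, since $\|\Lambda(t-1)\|\le Ct$. Under $\Pi$ it has mean zero and variance $\lambda^2\|\Lambda(t-1)\|^2/t^2$. Thus

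$$\log\sum_x\Pi_xe^{g_x}\le\frac{\lambda^2\|\Lambda(t-1)\|^2}{2t^2}+\frac{C\|\Lambda(t-1)\|^3}{t^3}.$$

Since $\mathbb E\|\Lambda(t)\|^3\le\mathbb E\|S(t)\|^3=O(t^{3/2})$, we obtain

$$\beta(t)\ge\frac{2\lambda A(t)}t-\frac{n\lambda^2J(t)}{t^2}-O(t^{-3/2}).$$

By (8) and (12), the limit inferior in the lemma is at least $2\lambda(1-\sqrt y)-n\lambda^2y$. Optimize over $\lambda\ge0$. ∎

**Theorem 1 (Lower bound).** *For all $n\ge1$, $M\ge2$, and $r>0$, every protocol on every graph satisfies*

$$\liminf_{T\to\infty}\mathcal L_T\ge c^*(n,r).$$

*Proof.* Add the bounds of Lemmas 2 and 3. Finiteness of the limit forces $0<y<r$, and the sum is the expression in (1) at $a=\sqrt y$. ∎

The theorem also covers directed and time-varying networks chosen independently of the data. Such a network can be included in $U$ and simulated on the complete graph.

### D. Rate of convergence of the linear update

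We first show that the projection in (4) is rarely active. Call a bounded process $v(t)$ *negligible* if $\mathbb P(\|v(t)\|>\eta)=O(t^{-K})$ for all $\eta,K>0$, uniformly on the support of $w$. By Hoeffding's inequality, $F_i(t)-\Pi$ is negligible. Let $\mathcal F_t$ be generated by all observations, including future ones, and the messages before time $t$.

**Lemma 4.** *Let $x(t)$ and $H(t)$ be bounded and $\mathcal F_t$-measurable, and let $\zeta(t)$ be bounded martingale differences with $\mathbb E[\zeta(t)\mid\mathcal F_t]=0$. Suppose that for large $t$,*

$$x(t+1)=x(t)+\tfrac1t\big(H(t)+\zeta(t)\big),\qquad\langle x(t),H(t)\rangle\le-\lambda\|x(t)\|^2+\|v(t)\|,$$

*where $\lambda>0$ and $v$ is negligible. Then $x$ is negligible.*

*Proof.* We have

$$\|x(t+1)\|^2\le\Big(1-\frac{2\lambda}t\Big)\|x(t)\|^2+\frac2t\Big(\|v(t)\|+\langle x(t),\zeta(t)\rangle+\frac Ct\Big).$$

Iterate from $\lceil\sqrt t\,\rceil$ to $t$. The initial term is $O(t^{-\lambda})$. The weights $s^{-1}\prod_{s<u<t}(1-2\lambda/u)$ sum to at most $1/(2\lambda)$, and their squares sum to $O(t^{-1/2})$. A union bound controls the terms $v(s)$. By Azuma's inequality, the martingale sum exceeds any fixed $\eta$ with probability at most $e^{-\eta^2\sqrt t/C}$. ∎

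**Theorem 2 (Optimal rate).** *On the complete graph, the update (4) satisfies*

$$\lim_{t\to\infty}t\,\mathbb ED(Q_i(t)\|\Pi)=\frac{M-1}2\,c^*(n,r)$$

*for every agent, uniformly for $\Pi$ in compact subsets of the interior of the simplex. Hence the optimal constant of the complete graph is exactly $c^*(n,r)$.*

*Proof.* Projection onto a convex set is monotone, so $\langle\tilde Q_i-\tilde Q_j,Q_i-Q_j\rangle\ge0$. By (4),

$$\kappa\langle V_i-V_j,Q_i-Q_j\rangle\le b\langle F_i-F_j,Q_i-Q_j\rangle\le2\|F_i-F_j\|.$$

Lemma 4 therefore applies to $x=V_i-V_j$ with $H=Q_i-Q_j-x$. So $V_i-\bar V$ is negligible.

The point $(1-b)Z+b\Pi$ lies in the simplex, and projection is nonexpansive. Thus $Q_i$ differs from this point by a negligible process. Lemma 4 now applies to $x=Z-\Pi$, whose drift $(\bar Q-Z)/a$ equals $-(b/a)x$ plus a negligible process. Consequently $\tilde Q_i-\Pi$ is negligible. The coordinates of $\tilde Q_i$ sum to one and $\Pi$ is interior, so

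$$\mathbb P\big(Q_i(t)\ne\tilde Q_i(t)\big)=O(t^{-K})\quad\text{for every }K. \tag{13}$$

Next we decouple the agents. Put $g=1+\kappa=b/a$ and

$$f_i=\phi(F_i),\qquad x_i=\phi\big(Z+(V_i-\bar V)/a\big),\qquad\xi_i=\phi(Y_i)-\phi(Q_i).$$

Substitution in (4) gives

$$\phi(\tilde Q_i)=(1-a)\bar x+(bf_i-a\kappa x_i) \tag{14}$$

and, for $t\ge1/a$,

$$x_i(t+1)=x_i(t)+\frac1t\Big(g\big(f_i(t)-x_i(t)\big)+\frac{\xi_i(t)+\phi(Q_i(t))-\phi(\tilde Q_i(t))}a\Big).$$

Solve this recursion from a fixed large time $t_0$, using (13). Up to an error with $L^2$ norm $O(t^{-g})$,

$$x_i(t)=\sum_{t_0\le s<t}\omega_{t,s}\Big(gf_i(s)+\frac{\xi_i(s)}a\Big),\qquad\omega_{t,s}=\frac1s\prod_{s<u<t}\Big(1-\frac gu\Big)=\frac{s^{g-1}}{t^g}\big(1+O(1/s)\big).$$

The $\xi_i(s)$ are orthogonal to one another and to all functions of the observations, and $\mathbb E\|\xi_i(s)\|^2\to\nu$. Moreover,

$$\mathbb E\langle f_i(s),f_j(s')\rangle=\mathbf 1(i=j)\,\nu/N(\max\{s,s'\}).$$

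Write $[u,v]=\lim_t(t/\nu)\,\mathbb E\langle u(t),v(t)\rangle$. Brackets involving different agents vanish, and $[f_i,f_i]=1/r$. Passing from sums to integrals gives

$$[x_i,f_i]=\frac gr\int_0^1s^{g-1}ds=\frac1r$$

and

$$[x_i,x_i]=\frac{g^2}r\int_0^1\!\!\int_0^1\frac{(ss')^{g-1}}{\max\{s,s'\}}\,ds\,ds'+\frac1{a^2(2g-1)}=\frac{2g/r+1/a^2}{2g-1}=\frac1{a^2}.$$

The last equality uses $ga^2=r\kappa$.

Let $v_i=bf_i-a\kappa x_i$. Using $ab=r\kappa$, we find

$$[v_i,x_i]=\frac br-\frac\kappa a=0,\qquad[v_i,v_i]=\frac{b(b-a\kappa)}r=\kappa.$$

By (13) and (14),

$$[\phi(Q_i),\phi(Q_i)]=\frac{(1-a)^2}{na^2}+\kappa=c^*(n,r).$$

Finally, $D(Q\|\Pi)=\frac12\|\phi(Q)\|^2(1+O(\|Q-\Pi\|))$, and $Q_i-\Pi$ is negligible. All estimates used only a positive lower bound on the coordinates of $\Pi$, which gives the stated uniformity. ∎

## IV. Network Size and Topology

From now on $r=1$, and constants $C$ depend only on $M$ and $w$. For $S\subseteq[n]$, let $S^+$ consist of $S$ and its neighbors. The domination number $\gamma(\mathcal G)$ is the least size of a set with $S^+=[n]$. For a connected graph with $n\ge2$, define

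$$\tau(\mathcal G)=\frac1n\min_{S\subseteq[n]}\Big\{|S|+\sum_{i\notin S^+}\frac1{d_i}\Big\}. \tag{15}$$

### A. A local constraint

An agent whose neighbors are all accurate hears approximately $d_i$ draws from $\Pi$ per step. To do substantially better than those draws allow, it needs neighbors who accept some error in order to signal.

**Lemma 5.** *Suppose that $(\log T)^{-1}\sum_{t\le T}\ell_j(t)\to c_j<\infty$ for every $j$, along some sequence of horizons. Then for every $i$,*

$$2\sum_{j\in\mathcal N_i}c_j+24(d_i+1)c_i\ge1. \tag{16}$$

*Proof.* Here $\Pi$ is random in all information quantities. The prior is a finite mixture of bounded densities, each supported on a compact set $\mathcal K$ whose points agree coordinatewise within a factor of two. It suffices to prove the finite-horizon version of (16), with error $o(1)$, for each component.

Let $\mathcal O_t$ be everything available to agent $i$ when it forms $Q_i(t)$. Let $\hat Q\in\mathcal K$ be a measurable minimizer of $\|\sqrt{\hat Q}-\sqrt{Q_i(t)}\|$. The triangle inequality and the bound of squared Hellinger distance by divergence give

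$$\chi^2:=\sum_x\frac{(\Pi_x-\hat Q_x)^2}{\hat Q_x}\le6\big\|\sqrt\Pi-\sqrt{\hat Q}\big\|^2\le24\big\|\sqrt\Pi-\sqrt{Q_i}\big\|^2\le24D(Q_i\|\Pi).$$

We have $D(\Pi\|\hat Q)\le\chi^2$. Applying (6) with $g_x=\log(\Pi_x/\hat Q_x)$ gives $D(Q_j\|\hat Q)\le2D(Q_j\|\Pi)+\chi^2$.

Mutual information is at most the expected divergence from any reference law determined by the conditioning variables. Use $\hat Q$ as the reference for the next observation and for each neighbor's message, and use $Q_i$ for the agent's own message. Then

$$I(\Pi;\mathcal O_{t+1}\mid\mathcal O_t)\le\mathbb E_w\Big[D(\Pi\|\hat Q)+\sum_{j\in\mathcal N_i}D(Q_j\|\hat Q)\Big]\le\frac\nu2\Big(2\sum_{j\in\mathcal N_i}\ell_j(t)+24(d_i+1)\ell_i(t)\Big).$$

On the other hand, $\mathcal O_{T+1}$ determines $F_i(T)$, whose mean squared error is at most $1/T$. The Gaussian entropy bound gives $I(\Pi;\mathcal O_{T+1})\ge\frac\nu2\log T-O(1)$. Since $I(\Pi;\mathcal O_1)\le\log M$, summing over $t$ completes the proof. ∎

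### B. Connected networks

The matching protocol relays an accurate estimate through a small connected set. Agents out of reach of this set poll their better-informed neighbors.

**Lemma 6.** *Let $\mathcal G$ be connected with $n\ge2$, and let $S$ attain (15). There is a connected set $B\supseteq S$ with*

$$\lceil\sqrt n\,\rceil\le|B|\le\lceil\sqrt n\,\rceil+Cn\tau\log^2n$$

*such that every $i\notin B^+$ has at least $d_i/2$ neighbors that lie in $B^+$ or have degree at least $2d_i$.*

*Proof.* Note that $n\tau\ge1$. Call $i$ deficient if more than half of its neighbors lie outside $S^+$ and have degree less than $2d_i$. Select each $j\notin S^+$ independently with probability $\min\{1,4\log n/d_j\}$. A deficient vertex has no selected neighbor with probability at most $1/n$. Adding these exceptional vertices, we obtain a set $S'$ of size at most $4n\tau\log n+1$ that dominates all deficient vertices.

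Put $R=\lceil\log_2n\rceil$. Fix a vertex, and let $b_j$ be the size of the ball of radius $j$ around it. Some $j<R$ satisfies $b_{j+1}\le2b_j$, since otherwise $b_R>n$. Vertices in this ball have degree at most $b_{j+1}$, so their reciprocal degrees sum to at least $1/2$.

Let $P$ be a maximal set of vertices at distance greater than $2R$ from one another and from $S$. The balls of radius $R-1$ around them are disjoint and avoid $S^+$. Hence $|P|\le2n\tau$.

Every vertex is within distance $2R$ of $S\cup S'\cup P$. Since $\mathcal G$ is connected, joining members of this set at distance at most $4R+1$ gives a connected graph. Realize a spanning tree of that graph by shortest paths in $\mathcal G$. The resulting connected set has size $O(n\tau\log^2n)$. Enlarge it to size $\lceil\sqrt n\,\rceil$ if necessary, and call it $B$. No vertex outside $B^+$ is deficient, which gives the last assertion. ∎

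**Theorem 3 (Optimal rate on every network).** *For every connected graph with $n\ge2$,*

$$\frac1C\Big(\frac1{\sqrt n}+\frac{\tau(\mathcal G)}{\log n}\Big)\le c(\mathcal G)\le C\Big(\frac{\log n}{\sqrt n}+\tau(\mathcal G)\log^2n\Big).$$

*The upper bound holds for $\limsup_T\mathcal L_T$ under a protocol that uses no shared seed.*

*Proof of the lower bound.* Theorem 1 and (5) give $c(\mathcal G)\ge1/(C\sqrt n)$. For the other term, take a protocol with finite $\liminf\mathcal L_T$. Pass to horizons that attain this value and along which the limits $c_j$ exist.

Select each $j$ independently with probability $\min\{1,4c_j\log n\}$. If $\sum_{j\in\mathcal N_i}c_j\ge1/4$, then $i$ is undominated with probability at most $1/n$. Otherwise (16) gives $1/d_i\le96c_i$. Taking expectations in (15),

$$n\tau\le(4\log n+96)\sum_jc_j+1.$$

The final $1$ is absorbed because $\sum_jc_j\ge\sqrt n/C$.

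*Proof of the upper bound.* Take $B$ from Lemma 6, and let $B_0\subseteq B$ be connected with $s=\lceil\sqrt n\,\rceil$ vertices. Extend a rooted spanning tree of $B_0$ to one of $B$.

An agent can send a bit without error by setting its estimate to $\mathbf e_1$ or $\mathbf e_2$ for one step. This costs at most $C$ in divergence. With a prefix code for the integers [20], it can send $u\in\mathbb Z^M$ at cost $C\log(2+\|u\|)$. At all other times it uses a *standing estimate*, which is initially uniform.

Epoch $k$ is the interval $[T_k,2T_k)$, where $T_k=2^k$. The protocol starts at a sufficiently large epoch $k_0$. Put $L=\lfloor\log_2n\rfloor+1$, and divide each epoch into blocks $0,\dots,L$, each of length at least $T_k/(2L+2)$.

*Block 0.* The agents in $B^+$ share a standing estimate $Z_{k-1}$. Let $\delta=(sT_k)^{-1/2}$.

1. Each $v\in B_0$ rounds $(F_v(T_k)-Z_{k-1})/\delta$ to a nearest integer vector $u_v$.
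2. Partial sums of these vectors are sent up the tree. The root rounds $s^{-1}\sum_vu_v$ to a nearest integer vector $u$.
3. Every member of $B$ broadcasts $u$, in order from the root. All agents in $B^+$ adopt $Z_k=\operatorname{Proj}(Z_{k-1}+\delta u)$.

There are at most $2n$ codewords, each of length $O(k+\log n)$. For large $k_0$ they fit into prescheduled windows in block 0.

Before projection, each coordinate of the new estimate is within $\delta$ of the average of $F_v(T_k)$ over $B_0$. Hence $\mathbb E\|Z_k-\Pi\|^2\le C\delta^2$. For $k>k_0$ it follows that $\mathbb E\|u\|\le C$, and that each partial sum has expected norm at most $Cs^{3/2}$. By concavity of the logarithm, the expected cost of all transmissions in the epoch is at most $C(|B|+s\log n)$.

*Blocks $1,\dots,L$.* For $i\notin B^+$, let $A_i$ be its set of neighbors that lie in $B^+$ or have degree at least $2d_i$. During block $L-\lfloor\log_2d_i\rfloor$, agent $i$ records the empirical distribution of the messages from $A_i$. It then adopts this as its standing estimate.

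All members of $A_i$ have updated in earlier blocks of the epoch. Their messages in this block are conditionally independent draws from their new estimates. Let $e_j$ be the mean squared error of the new estimate of agent $j$, and put $\theta=4(L+1)/T_k$. Since $|A_i|\ge d_i/2$,

$$e_i\le\frac1{|A_i|}\sum_{j\in A_i}e_j+\frac\theta{d_i}.$$

Induction over the blocks gives $e_i\le\mathbb E\|Z_k-\Pi\|^2+2\theta/d_i$.

Every standing estimate used in epoch $k>k_0$ was formed in epoch $k$ or $k-1$. By (2), the total expected divergence of these estimates over the epoch is at most

$$CT_k\Big(n\delta^2+\theta\sum_{i\notin B^+}\frac1{d_i}\Big)\le C\big(\sqrt n+n\tau\log n\big).$$

Including transmissions, each such epoch costs at most $C(\sqrt n\log n+n\tau\log^2n)$. There are at most $\log_2T$ epochs up to time $T$, and the initial period has finite cost. Dividing by $n\log T$ completes the proof. ∎

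### C. Examples revisited

An isolated agent has constant $1$, so $1/c(\mathcal G)$ measures the benefit of communication. Whether this benefit is unbounded can be decided with no logarithmic gap.

**Corollary 1.** *Every graph of maximum degree $d_{\max}$ satisfies $c(\mathcal G)\ge1/(26(d_{\max}+1))$. For any sequence of graphs $\mathcal G_n$ on $n$ vertices,*

$$c(\mathcal G_n)\to0\quad\text{if and only if}\quad\gamma(\mathcal G_n)=o(n).$$

*Proof.* Summing (16) over $i$ gives the first assertion.

A dominating set of size $\gamma$ partitions the graph into $\gamma$ stars, some possibly single vertices. Run the protocol of Theorem 3 separately on each star, and let single vertices use $F_i(t)$. A star with $k$ vertices contributes at most $Ck^{2/3}$ to $n\limsup\mathcal L_T$. By concavity, $c(\mathcal G)\le C(\gamma/n)^{1/3}$.

Conversely, let the numbers $c_j$ satisfy (16) and have average $c$. Fix $K>0$, and select each $j$ independently with probability $\min\{1,K(c_j+\sqrt c)\}$. If

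$$\sum_{j\in\mathcal N_i}c_j+(d_i+1)\sqrt c\ge\tfrac14,$$

then $i$ is undominated with probability at most $e^{-K/4}$. Otherwise (16) gives $c_i\ge\sqrt c/12$, which holds for at most $12n\sqrt c$ agents. Adding the undominated agents to the selected set gives

$$\gamma/n\le K(c+\sqrt c)+e^{-K/4}+12\sqrt c.$$

Let $c\to0$ and then $K\to\infty$. ∎

The star and the grid were both slow in the simulations of [1], but their optimal constants are very different. The star has $\tau=1/n$, so it is within a logarithmic factor of the complete graph. On the grid, the benefit of communication stays bounded as the network grows.

For a $d$-regular graph, $1/(d+1)\le\tau\le1/d$. Up to logarithmic factors, every connected $d$-regular graph therefore has benefit $\min\{d,\sqrt n\}$, whether it is an expander or a ring lattice.

## V. Discussion

Requiring each message to be a sample from the sender's estimate has an exact statistical price, given by (1). Nonlinear updates, unlimited memory, and shared randomness cannot improve the leading constant of the update (4).

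On a general network, the optimal long-run accuracy is governed by domination, and slow mixing is not itself an obstacle. Highly connected agents help. This contrasts with DeGroot averaging, where prominent agents can prevent a large network from learning [21].

These results have limits. They let time tend to infinity for a fixed network with continuing observations, so they do not describe the transient or the single-observation problem of [1]. The protocol in Theorem 3 uses knowledge of the graph. It also controls only cumulative error, since some estimates are briefly point masses.

Three questions remain open. The first is whether the logarithmic gap in Theorem 3 can be closed. The second is how nearly a local linear rule can match that theorem without knowing the graph. The third is whether (1) remains the optimal constant for general regular parametric families.
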